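# A Direct Proof of the Greedy Guarantee for Quicklink Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quicklinks are shortcuts into a website that a search engine lists under the site's homepage. Chakrabarti, Kumar, and Punera modeled the choice of $k$ quicklinks from user trails. Assuming that a link's benefit is non-negative, zero off a trail, and non-decreasing along it, they showed that a greedy algorithm attains at least $1-1/e$ of the optimum. Their proof computes marginal benefits, deduces submodularity, and invokes the theorem of Nemhauser, Wolsey, and Fisher. We give a self-contained proof, under the same assumptions, that needs none of these steps. Once the links a user notices are fixed, her benefit is a maximum, and the guarantee follows because a maximum is attained by a single link.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

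**General Terms:** Algorithms, Theory

**Keywords:** Quicklinks, Trails, Greedy algorithms, Expected maximum

## 1. INTRODUCTION

A user who searches for a website by name is often headed for a page several clicks inside it. A quicklink can save her those clicks, provided it lies on her route and she notices it. Chakrabarti, Kumar, and Punera [3] combined these two conditions in a recursively defined objective. Their main theorem [3, Theorem 8] says that choosing quicklinks greedily gives a $(1-1/e)$-approximation.

A small example shows what the recursion computes. A visitor to a museum's website goes from the homepage to `visit` and then to `tickets`. As quicklinks, these pages would save her one click and two clicks. Suppose both are displayed, and she notices each with probability $1/2$. The recursion works backward from `tickets` and gives $\frac12\cdot2+\frac12\cdot(\frac12\cdot1)=\frac54$. We could instead list what she might notice: neither link, only the first, only the second, or both. The best noticed link saves $0$, $1$, $2$, or $2$ clicks, and the average is again $\frac54$. In each of the four cases, one link accounts for her whole benefit.

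**Our contributions.** We turn this remark into a complete proof of the theorem. Try adding each of the $k$ optimal links, separately, to the current solution. No trial hurts a given user, and at least one serves her as well as the entire optimal solution. The average trial therefore closes at least a $1/k$ fraction of the gap to the optimum, and the greedy choice does no worse.

The proof covers all budgets and noticeabilities, all benefit functions allowed in [3], and any tie-breaking rule. It relies on no outside result and gives the factor $1-(1-1/k)^k$, the same as the general theory. The bound is not new, and the ingredients have the precedents described below. The contribution is the shorter derivation.

**Organization.** Section 2 credits earlier work, and Section 3 recalls the model. Section 4 gives the proof and compares it with the alternatives. Section 5 concludes.

## 2. RELATED WORK

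Three lines of work bear on this note: the original analysis, the study of expected maxima, and the analysis of greedy algorithms.

**Quicklink selection.** The model, the algorithm, and the theorem are due to Chakrabarti, Kumar, and Punera [3]. They split a trail at a candidate link and express its marginal benefit through a product over the later links. From this formula they deduce that the objective is non-decreasing and submodular. We know of no later proof written specifically for this theorem. Our argument never evaluates a marginal benefit.

**Expected maxima.** Chade and Smith [2] study the choice of ranked options that succeed independently, when only the best success counts. This is the structure of a single trail, and they show that a greedy algorithm is optimal in their setting. Kleinberg and Raghu [8] and Mehta et al. [9] study the selection of $k$ random variables with a large expected maximum. That objective is known to be submodular, which gives the greedy factor $1-1/e$ [8, 9]. The device of tossing all coins in advance and arguing one outcome at a time is familiar from Kempe, Kleinberg, and Tardos [7].

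Lemma 2 below applies this standard viewpoint to trails. We do not go on to establish submodularity.

**Greedy algorithms.** Cornuéjols, Fisher, and Nemhauser [5] obtained the factor $1-(1-1/k)^k$ for facility location, where the objective is a sum of maxima, using a Lagrangian dual bound. Theirs is the closest earlier result. Nemhauser, Wolsey, and Fisher [10] extended it to non-decreasing submodular functions that vanish on the empty set. Alexanderian [1] gives a recent complete exposition, and Chakrabarty and Coté [4] give a dual-fitting proof. Maximum coverage has well-known elementary analyses [6], and Young [11] compares the greedy choice with a random member of an optimal solution.

We borrow from this literature both the averaging over an optimal solution and the final recurrence for the gap. The step we shorten is the passage from the objective to that recurrence.

## 3. FORMULATION

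This section restates the model of [3].

**Trails.** Let $V$ be the finite set of pages, or *nodes*, of a website. A *trail* is a sequence of nodes that a user visits by following links from the homepage. The input includes a finite multiset $P$ of trails.

A trail may revisit a node. In that case, fix one visit, such as the first or the last, as the node's position. Any choice will do. As in the analysis of [3], the same order is used in (A2) and (1) below.

**Cost model and the objective.** Each node $u$ has a *noticeability* $\alpha(u)\in[0,1]$. If it is displayed and noticed, it offers trail $p$ a benefit $B'_p(u)\ge0$. There are two assumptions.

(A1) $B'_p(u)=0$ for every node $u$ outside $p$.

(A2) $B'_p(u)\ge B'_p(v)$ whenever $u$ comes after $v$ on $p$.

In [3], (A2) is stated as an equivalence; we need only this direction.

The *effective benefit* $B_p(Q)$ of a set $Q\subseteq V$ is $0$ if $Q$ has no node on $p$. Otherwise, with $q$ the last node of $Q$ on $p$,

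$$B_p(Q)=\alpha(q)\,B'_p(q)+(1-\alpha(q))\,B_p(Q\setminus\{q\}).\tag{1}$$

**Problem 1 (Quicklink selection [3]).** *Maximize $B(Q)=\sum_{p\in P}B_p(Q)$ over all sets $Q\subseteq V$ of at most $k$ nodes.*

We write $\mathrm{OPT}$ for the maximum. We take $1\le k\le|V|$, since a larger budget allows no additional sets.

## 4. ALGORITHMS

### 4.1 A greedy algorithm

We first write the effective benefit as an expected maximum. Declare each node $u$ *noticed* independently with probability $\alpha(u)$. Let $X_p(u)$ be $B'_p(u)$ if $u$ is noticed and $0$ otherwise, and put

$$M_p(Q)=\max_{u\in Q}X_p(u),\qquad M_p(\emptyset)=0.$$

**Lemma 2.** *Under (A1) and (A2), $B_p(Q)=\mathbb E[M_p(Q)]$ for every trail $p$ and every $Q\subseteq V$.*

*Proof.* We use induction on $|Q|$. If $Q$ has no node on $p$, both sides are $0$ by (A1). Otherwise, let $q$ be the last node of $Q$ on $p$. If $q$ is noticed, then $M_p(Q)=B'_p(q)$ by (A1) and (A2). If not, then $M_p(Q)=M_p(Q\setminus\{q\})$, and the latter is independent of whether $q$ is noticed. Hence $\mathbb E[M_p(Q)]$ satisfies the recursion (1). □

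Enlarging a set cannot lower a maximum, so it cannot lower $B$. We now recall the algorithm.¹

> **Algorithm QL-Alg** [3]
>
> Start with $Q=\emptyset$.
>
> Repeat $k$ times: add to $Q$ a node $u\notin Q$ for which $B(Q\cup\{u\})$ is largest.
>
> Output $Q$.

**Theorem 3** ([3, Theorem 8])**.** *Under (A1) and (A2), and however ties are broken, the output of QL-Alg has value at least*

$$\bigl(1-(1-1/k)^k\bigr)\,\mathrm{OPT}\;\ge\;(1-1/e)\,\mathrm{OPT}.$$

*Proof.* Let $O$ be an optimal set, enlarged if necessary to exactly $k$ nodes. Let $Q$ and $Q'$ be the algorithm's sets before and after one iteration.

Fix a trail $p$ and the set of noticed nodes, and consider the $k$ numbers $M_p(Q\cup\{o\})$ for $o\in O$. All of them are at least $M_p(Q)$. One of them is at least $M_p(O)$: take an $o\in O$ with the largest $X_p(o)$. Thus

$$\sum_{o\in O}M_p(Q\cup\{o\})\;\ge\;M_p(O)+(k-1)\,M_p(Q).\tag{2}$$

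Also $B(Q')\ge B(Q\cup\{o\})$ for each $o\in O$, by the greedy choice if $o\notin Q$, and because $Q'\supseteq Q$ if $o\in Q$. Taking expectations in (2), applying Lemma 2, and summing over trails, we get

$$k\,B(Q')\;\ge\;\sum_{o\in O}B(Q\cup\{o\})\;\ge\;\mathrm{OPT}+(k-1)\,B(Q).\tag{3}$$

Rearranging gives $\mathrm{OPT}-B(Q')\le(1-1/k)\,(\mathrm{OPT}-B(Q))$. The gap starts at $\mathrm{OPT}$, so after $k$ iterations it is at most $(1-1/k)^k\,\mathrm{OPT}\le\mathrm{OPT}/e$. □

¹ The loop condition printed in [3] is $|Q|\le k$, which taken literally selects $k+1$ nodes. We stop at $k$, as the budget requires; an extra node could not lower the value. Maximizing $B(Q\cup\{u\})$ is the same as maximizing the increment $B(Q\cup\{u\})-B(Q)$ used there.

### 4.2 Comparison with earlier proofs

The second inequality in (3) is a rearrangement of the classical bound of the gap by a sum of marginal gains. The proofs differ in what it takes to reach this bound.

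**The original proof.** The argument of [3] needs an upper bound on $B_p(Q)$, the product formula for marginal benefits, and separate lemmas for monotonicity and submodularity. The cited theorem [10] then passes from $O$ to $Q\cup O$, telescopes over the nodes of $O$, and applies submodularity to each term. Lemma 2 and inequality (2) replace all of this.

**Through expected maxima.** Known facts already give a shorter proof than the original. After Lemma 2, one shows that a maximum is submodular, carries submodularity through sums and expectations, and runs the telescoping argument. These steps are Lemma 4.1, Propositions 3.5 and 3.6, Lemma 2.2, and Theorem 5.1 of [1]. Our proof keeps only the linearity of expectation and the final recurrence. It has no diminishing-returns inequality and no telescoping sum, and it never considers $Q\cup O$.

**Through facility location or coverage.** After Lemma 2, one can also treat each pair of a trail and a noticed set as a client and apply [5]. Splitting the clients by benefit level reduces the problem further to weighted coverage [6]. Either route needs a reduction followed by an analysis of the target problem. For a single client, (2) is equivalent to the inequality behind the dual bound of [5], with the client's current benefit as the multiplier. Written in terms of values rather than gains, it can be read off term by term, with no auxiliary instance or dual solution.

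## 5. CONCLUSIONS

Under (A1) and (A2), the quicklink objective is a sum of expected maxima, and the greedy guarantee follows from one comparison of $k$ numbers. The order of a trail and the independence of noticing enter only in Lemma 2. The proof of Theorem 3 therefore applies unchanged when noticing is user-specific or correlated across links, provided the objective is defined as $\sum_p\mathbb E[M_p(Q)]$ and the greedy choices are made exactly.
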